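# The Worst-Case Speed of Herding in Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rational agents who decide in sequence end up imitating one another. We determine how much disagreement can precede this outcome in the classical model: two equally likely states, binary guesses, conditionally i.i.d. signals that never reveal the state, and full observation of past decisions. Over all such signals, the largest expected number of agents among the first $n$ who contradict their predecessor is $n^{\kappa+o(1)}$, where $\kappa\approx0.0758$ is given by an explicit system of equations. The same exponent governs the largest entropy of the first $n$ decisions. We also find the exact worst-case exponent when the signal distributions are at total variation distance $\delta\to0$ and $n$ is a fixed power of $1/\delta$. The upper bounds need no symmetry, smoothness or boundedness of the beliefs, and their exponents are attained by truncated Pareto signals.**

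## I. Introduction

A group of rational agents can reach unanimity while most of what its members know remains private [1], [2]. When each agent sees all earlier decisions, unanimity is eventually reached with probability one [3]. This does not tell the designer of a finite network how often the prevailing decision will be overturned. The question is most pressing when signals are weak, since the early consensus then rests on very little evidence.

Rosas, Hsiao and Chen [4] view this process as a distributed data processing scheme. They bound its limiting error using only the extreme values of the private log-likelihood ratio. They also observe that signals with the same extremes converge at different speeds, and conjecture that the speed is related to the total variation distance $\delta$ between the signal distributions [4, Sec. VIII-B].

That conjecture is informal and refers to error rates, for which an elementary example rules out any speed guarantee in terms of $\delta$ (Section VI-B). We show that a precise relationship does exist for the convergence of the decisions. Following [5], call a decision that differs from the preceding one an *upset*. In the worst case over signals, the expected number of upsets first grows as $n^{\kappa+o(1)}$ with $\kappa\approx0.0758$, at a rate that does not involve $\delta$. The total variation starts to matter at $n\approx\delta^{-7.84}$, and the count finally saturates at order $1/\delta$. We obtain the exponent throughout this transition.

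Section II reviews earlier work and Section III sets up the model. Section IV states the main theorem, whose upper and lower bounds occupy Sections V and VI. Section VII concludes, and the longer proofs are in the appendices.

## II. Earlier work on the speed of social learning

### A. Herds and upsets

Smith and Sørensen [3] proved that the number of upsets is almost surely finite. We use their *overturning principle*, by which the public belief always favours the latest decision.

The closest result to ours is due to Hann-Caruthers, Martynov and Tamuz [5, Prop. 7]. Working with unbounded beliefs, they show that the total number of upsets has an exponential tail, with constants that depend on the signals. Our $O(1/\delta)$ bound is a quantitative form of their argument that a run of equal decisions has a chance of lasting forever. We know of no earlier bound that is sublinear in $n$ and uniform over signals. Switches of decision have also been studied when only the predecessor is observed [6] and when the state changes over time [7].

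### B. Convergence to the correct decision

A larger literature asks how quickly decisions become correct. For a fixed signal distribution, [5] describes the growth of the public belief, and Rosenberg and Vieille [8] characterize when the expected number of mistakes is finite. Brandl, Huang and Jain [9] study whether a planner can restore this finiteness. Kavaler [10] gives learning times that are uniform over a restricted family of signals.

Here the signals are unrestricted and may be chosen as a function of $n$. The worst case is then governed by the distribution of weak signals, rather than by the nearly revealing signals that drive [5], [8], [9].

## III. Social learning as a sequence of runs

Section III-A fixes the model, Section III-B describes a single decision, and Section III-C gives estimates for many decisions.

### A. Preliminaries and basic assumptions

We use the setting of [4, Sec. VIII] with perfect social information. The state $W$ is uniform on $\{0,1\}$. Given $W=w$, the signals $S_1,S_2,\dots$ are i.i.d. with law $\mu_w$. The two laws are mutually absolutely continuous, with log-likelihood ratio $\Lambda_S=\log(d\mu_1/d\mu_0)$ and total variation distance $\delta\in(0,1)$. Agent $k$ observes $S_k$ and $\boldsymbol X^{k-1}=(X_1,\dots,X_{k-1})$, and announces the more probable state $X_k$. Ties are resolved in favour of $1$.

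**Definition 1.** *The expected number of upsets among the first $n$ agents is*
$$R_n=\sum_{k=1}^{n-1}\mathbb P\{X_{k+1}\ne X_k\}.$$
*Its supremum over all signals with total variation distance $\delta$ is $\mathcal R(n,\delta)$.*

Let $\mu=(\mu_0+\mu_1)/2$ and $Z=\tanh(\Lambda_S/2)$, so that $d\mu_1=(1+Z)d\mu$ and $d\mu_0=(1-Z)d\mu$. Then $\int Z\,d\mu=0$ and $\int|Z|\,d\mu=\delta$. Conversely, every nondegenerate centred law for $Z$ on $(-1,1)$ defines a signal in this way.

### B. Decision statistics

Put $V_k=2\mathbb P\{W=1\mid\boldsymbol X^k\}-1$. Given $\boldsymbol X^k$, the next signal has law $(1+V_kZ)d\mu$, and it moves the conditional mean of $2W-1$ to $(V_k+Z)/(1+V_kZ)$. Hence $X_{k+1}=1$ exactly when $V_k+Z\ge0$. It follows that $V_{k+1}\ge0$ if $X_{k+1}=1$, and $V_{k+1}<0$ otherwise.

A *history* is a value of $\boldsymbol X^k$, $k\ge1$, that has positive probability. Its *side* is $s=X_k$ and its *confidence* is $x=|V_k|$. The evidence against sides $0$ and $1$ is $Z_0=Z$ and $Z_1=-Z$, respectively. Define
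$$\psi_s(x)=\int(Z_s-x)^+d\mu,\qquad\text{so that }\psi_s(0)=\delta/2 .$$

An upset occurs on the event $E=\{Z_1>x\}$ if $s=1$, and on $E=\{Z_0\ge x\}$ if $s=0$. In both cases $E\subset\{Z_s>0\}$. Let $p<1$ be its conditional probability. After an upset the side changes and the confidence becomes $m$. Otherwise the side is kept and the confidence becomes $x+\Delta$. Bayes' rule gives
$$p=\int_E(1-xZ_s)\,d\mu,\qquad pm=\psi_s(x),\tag{1}$$
$$(1-p)\Delta=\psi_s(x)+px=(1-x^2)\int_EZ_s\,d\mu .\tag{2}$$
When $p>0$ we write $b=x+m$, so that $(1-p)\Delta=pb$. A history is *regular* if $p\le1/2$.

**Lemma 1.**

1. *On each side, $p$ and $\Delta$ are nonincreasing functions of $x$.*
2. *We have $x+\psi_s(x)\ge\delta/2$. If $p>0$, then $b\ge\delta/2$ and $(1-p)^{-1}=1+\Delta/b$.*
3. *If $0\le x'\le x$, then $\psi_s(x')\ge\psi_s(x)+p(x-x')$.*
4. *Regular histories have $\Delta\le\delta$. Every history with $x\ge\delta$ is regular, and on at least one side all histories are regular.*

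*Proof:* The set $E$ shrinks as $x$ grows, so part 1 follows from (1) and (2). Part 2 holds because $\psi_s$ is 1-Lipschitz and $m\ge\psi_s(x)$. For part 3, use $\psi_s(x')\ge\int_E(Z_s-x')d\mu$ and $\mu(E)\ge p$. Part 4 follows from $xp\le\int_EZ_s\,d\mu\le\delta/2$ and $\mu(Z_0>0)+\mu(Z_1>0)\le1$. ∎

Part 1 is the counterpart, in these coordinates, of the diminishing step sizes observed in [4, Sec. VIII-A].

### C. Ladders and settled histories

Fix $n\ge2$ and write $N=3+\log n$. The *run* from a history is the sequence of histories obtained by repeating its last decision.

**Definition 2.** *A history is* settled *if $n\psi_s(x)\le x$. A* ladder *is a sequence $h_0,\dots,h_I$ of regular, unsettled histories on one side whose confidences satisfy $x_{i+1}\ge x_i+\Delta_i$.*

The histories in a ladder need not extend one another. Unsettled histories have $p,m,\Delta>0$, and a run that becomes settled remains settled.

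**Lemma 2.** *For every ladder and $0\le j\le j'\le I$,*
$$\sum_{i\le j}\frac{\Delta_i}{b_i}\le5\log\Big(1+\sum_{i\le j}\frac{\Delta_i}{\delta}\Big)\le5\log\Big(2+\frac{x_j}{\delta}\Big),\tag{3}$$
$$\sum_{i=j}^{j'}\frac{\Delta_i}{x_i+2\delta}\le\log\frac{x_{j'}+2\delta}{x_j+\delta}.\tag{4}$$
*Moreover, $A=\log(2+x_I/\delta)$ and $B=\sum_i\Delta_i/(m_i+\delta)$ satisfy*
$$A\le\log(3/\delta),\qquad A+B\le N.\tag{5}$$

**Lemma 3.** *After a regular settled history, the next $n$ decisions contain no upset with probability at least $1/8$.*

*Proofs:* See Appendix A. ∎

## IV. The worst-case number of upsets

We first define the exponents, and then state the main result and its meaning for communication.

### A. The exponents

For $\alpha\ge5$, put $\sigma=1-1/\alpha$ and $d_0=\log(\alpha-1)$. Let $\gamma=\gamma(\alpha)$ be the positive solution of
$$\gamma=\sigma\,(1-e^{-\gamma d_0}).\tag{6}$$
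The right side is concave in $\gamma$, has slope $\sigma d_0>1$ at zero, and increases with $\alpha$. Thus $\gamma\in(0,1)$ is unique, and it increases to $1$ as $\alpha\to\infty$. Define
$$\theta=\sigma-\gamma,\quad\rho=1-\theta d_0,\quad\omega_0=\gamma(\rho+\gamma-1),\quad\omega_1=\frac{\gamma(1-\gamma)}{\alpha-1}.$$
Since $\theta d_0=\gamma d_0/(e^{\gamma d_0}-1)$, the number $\rho$ also lies in $(0,1)$ and increases to $1$. Differentiating (6) gives
$$\gamma'=\frac{\omega_1}{\rho},\qquad\gamma-\alpha\gamma'=\frac{\omega_0-\omega_1}{\rho}=\frac{\gamma\,(\sigma\rho+\gamma-1)}{\sigma\rho}.\tag{7}$$

The function $\sigma\rho+\gamma-1$ increases to $1$, and it is negative at $\alpha=5$ because $\gamma(5)<1/5$. Let $\alpha_*$ be its unique zero. By (7),
$$\kappa:=\max_{\alpha\ge5}\frac{\gamma(\alpha)}{\alpha}=\frac{\gamma(\alpha_*)}{\alpha_*}=\gamma'(\alpha_*),$$
and $\omega_0\ge\omega_1>0$ whenever $\alpha\ge\alpha_*$. Numerically, $\alpha_*\approx7.84$ and $\kappa\approx0.0758$. The proofs do not use these approximations.

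### B. Main result

**Theorem 1.** *In the model of Section III-A the following hold.*

*(i) As $n\to\infty$, $\ \sup_\delta\mathcal R(n,\delta)=n^{\kappa+o(1)}$.*

*(ii) For fixed $\beta>0$, as $\delta\to0$,*
$$\mathcal R(\lfloor\delta^{-\beta}\rfloor,\delta)=\delta^{-\Gamma(\beta)+o(1)},\qquad\Gamma(\beta)=\begin{cases}\kappa\beta,&\beta\le\alpha_*,\\ \gamma(\beta),&\beta\ge\alpha_*.\end{cases}$$

*(iii) As $\delta\to0$, $\ \sup_n\mathcal R(n,\delta)=\Theta(1/\delta)$.*

*For any fixed $U>0$, the lower bounds are achieved by symmetric signals whose log-likelihood ratio has extreme values $\pm U$.*

*Proof:* We apply Theorems 2 and 3 below, with $\varepsilon\downarrow0$ and $t\uparrow\gamma(\alpha)$. For (i), take $\alpha=\alpha_*$, and choose $\delta=(c/n)^{1/\alpha}$ in the lower bound. For (ii), take $\alpha=\max\{\alpha_*,\beta\}$. The lower bound is applied with $\lfloor c\delta^{-\beta}\rfloor$ agents, which suffices since $R_n$ is nondecreasing in $n$. Part (iii) is Propositions 1 and 2. ∎

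### C. Communication theoretic interpretation

In [4], an agent is in a *local cascade* when, given the history, its decision is independent of its signal. Decisions are deterministic functions of the signal and the history, so
$$H(\boldsymbol X^n)=\sum_{k\le n}I(S_k;X_k\mid\boldsymbol X^{k-1}).$$
The entropy of the decisions therefore measures the total departure from local cascades.

**Corollary 1.** *In the model of Section III-A, the supremum of $H(\boldsymbol X^n)$ over all signals is $n^{\kappa+o(1)}$ bits.*

*Proof:* Let $p_k$ be the upset probability after $\boldsymbol X^k$, and let $h_2$ be the binary entropy. Then $H(\boldsymbol X^n)=H(X_1)+\sum_{k<n}\mathbb E\,h_2(p_k)$. Concavity and $h_2(q)\le q\log_2(e/q)$ bound this by $3+R_n\log_2n$. For symmetric signals $p_k\le1/2$, so $h_2(p_k)\ge2p_k$ and $H(\boldsymbol X^n)\ge2R_n$. Now apply Theorem 1(i). ∎

The public record can thus always be compressed to $n^{\kappa+o(1)}$ bits on average. This includes unbounded beliefs, for which an exact cascade never occurs.

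## V. Upper bounds for arbitrary signals

Section V-A bounds the total number of upsets, and Section V-B treats a finite network.

### A. Unlimited horizon

**Proposition 1.** *Every signal satisfies $R_n\le2e^4/\delta$ for all $n$.*

*Proof:* Consider a run on a side where all histories are regular. The steps taken from confidences below $\delta$ have total length at most $2\delta$. By Lemma 1, they contribute at most $e^4$ to $\prod(1-p)^{-1}$. Each later step contributes at most $(x+\Delta)/x$, and these factors multiply to at most $1/\delta$.

Every run on this side therefore lasts forever with probability at least $e^{-4}\delta$, so the expected number of such runs is at most $e^4/\delta$. Each upset begins or ends one of them. ∎

### B. Finite horizon

**Theorem 2.** *For every $\alpha\ge\alpha_*$ and $\varepsilon>0$ there is a constant $C$ such that, for every signal and every $n$,*
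$$R_n\le C\,n^{\gamma'(\alpha)+\varepsilon}\,\delta^{-(\gamma(\alpha)-\alpha\gamma'(\alpha))}.$$
*In particular, $R_n\le C\,n^{\kappa+\varepsilon}$ with $C$ depending only on $\varepsilon$.*

*Proof:* See Appendix C. ∎

The underlying tension is as follows. Upsets can recur many times only if they destroy confidence, which requires $m$ to be small compared with $x$. A small $m$, however, makes $\psi_s$ decay quickly, and the run soon becomes settled. The difficulty is that the signal may behave differently at every scale and on each side.

Two lemmas prepare the proof. For a history $h$ of length at most $n$, let $R(h)$ be the conditional expected number of later upsets among the first $n$ agents. Let $R^*$ be its maximum, so that $R_n\le R^*$. Let $R_s^*$ be its maximum over the regular histories on side $s$, or $0$ if there are none.

**Lemma 4.** *For both sides, $1+R^*-R_s^*\le K:=17(1+2N)^5$.*

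The second lemma is the source of the exponent. Write
$$\lambda(d,D)=\frac{1+e^{-d}}{1-e^{-D}},\qquad d\in\mathbb R,\ D>0 .$$

**Lemma 5.** *Let $\alpha\ge\alpha_*$ and $\varepsilon>0$. There is a concave, increasing $C^1$ function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ such that, for all $d\in\mathbb R$, $D\ge\varepsilon$ and $c\ge0$,*
$$\big(\omega_0+\omega_1e^d+\theta(c+\varepsilon)\big)\lambda(d,D)-\theta d\ \ge\ \rho+\Phi(c)-\Phi(D).\tag{8}$$

*Proofs:* See Appendix B. ∎

## VI. Social learning with extremal signals

Section VI-A constructs signals that match the upper bounds, and Section VI-B returns to the error rate. Throughout, $U>0$ is fixed, $\bar z=\tanh(U/2)$ and $\delta<\bar z$. The variable $Z$ is symmetric and nonzero under $\mu$. Hence all histories are regular, and $|V_1|=\delta$.

### A. Pareto and exponential signals

For $\alpha\ge5$, let $T$ satisfy $\mathbb P\{T>z\}=(\sigma\delta/z)^\alpha$ for $z\ge\sigma\delta$. Set $|Z|=T$ if $T\le\sigma\bar z$, and $|Z|=\bar z$ otherwise. Since $\bar z=\mathbb E\{T\mid T>\sigma\bar z\}$, the mean of $|Z|$ is $\mathbb ET=\delta$. We call this the *truncated Pareto signal*.

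**Theorem 3.** *Let $\alpha\ge5$ and $0<t<\gamma(\alpha)$. There is $c=c(\alpha,t,U)\in(0,1)$ such that the truncated Pareto signal satisfies $1+R_n\ge c\,n^{t/\alpha}$ whenever $n\le c\,\delta^{-\alpha}$.*

*Proof:* See Appendix D. ∎

For an unlimited horizon, let $T$ instead be exponential with mean $\delta$. Set $|Z|=T$ if $T\le\bar z-\delta$, and $|Z|=\bar z$ otherwise. Again $|Z|$ has mean $\delta$.

**Proposition 2.** *This signal satisfies $\lim_nR_n\ge(1-\bar z^2)(\bar z-\delta)/(2\delta)$.*

*Proof:* By (1) and (2),
$$\mathbb E\{|V_{k+1}|\mid\boldsymbol X^k\}-|V_k|=2pm=2\psi_s(|V_k|).\tag{9}$$
The right side is thus almost surely summable, which forces $\liminf_k|V_k|\ge\bar z$. For this signal $\psi_s(x)\le\delta\mu(E)$ and $p\ge(1-\bar z^2)\mu(E)$, so $m\le\delta/(1-\bar z^2)$. Sum (9) and apply Fatou's lemma. ∎

### B. Discussion

The error rate $e_n=\mathbb P\{X_n\neq W\}=(1-\mathbb E|V_n|)/2$ admits no comparable guarantee. Let $|Z|=\bar z$ with a small probability $\zeta$. Otherwise let $|Z|=z'$, where $z'<\delta$ is chosen so that the mean is $\delta$.

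Until the first upset the confidence exceeds $z'$, so $\psi_s\le p\le\zeta$. Hence $\mathbb E\psi_s(|V_k|)\le k\zeta$, and (9) gives
$$e_n\ge\frac{1-\delta}{2}-n^2\zeta,\qquad\text{whereas}\qquad\lim_ne_n\le\frac{1-\bar z}{2}.$$
With $\delta$ and $U$ both fixed, the error can therefore approach its limit arbitrarily slowly. For this reason we have formulated the question of [4] in terms of decisions.

## VII. Concluding remarks

In the classical binary model, disagreement obeys a bound that is uniform over all private signals. Its optimal exponent is $\kappa\approx0.0758$, and knowing the total variation distance improves the exponent only in networks larger than about $\delta^{-\alpha_*}$. We have not determined the $n^{o(1)}$ factor, nor what happens with more states or distorted social information.

## Appendix A: Proofs of Section III

*Proof of Lemma 2:* Put $\Sigma_i=\Delta_0+\dots+\Delta_i$ and $\Sigma_{-1}=0$. We have $b_i\ge x_i\ge\Sigma_{i-1}$, $b_i\ge\delta/2$ and $\Delta_i\le\delta$. Therefore $\delta+\Sigma_i\le5b_i$, and
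$$\frac{\Delta_i}{b_i}\le\frac{5\Delta_i}{\delta+\Sigma_i}\le5\log\frac{\delta+\Sigma_i}{\delta+\Sigma_{i-1}}.$$
Summing, and using $\Sigma_j\le x_j+\delta$, gives (3). Likewise, (4) follows by summing
$$\frac{\Delta_i}{x_i+2\delta}\le\log\frac{x_i+\Delta_i+\delta}{x_i+\delta}.$$

For $i\ge1$, Lemma 1 gives
$$\psi_s(x_{i-1})\ge\psi_s(x_i)+p_i\Delta_{i-1}\ge\psi_s(x_i)(1+\Delta_i/m_i).$$
Also $\Delta_i/(m_i+\delta)\le\log(1+\Delta_i/m_i)$, and the term $i=0$ of $B$ is at most $1$. Hence $B\le1+\log\big(\delta/(2\psi_s(x_I))\big)$.

Since $h_I$ is unsettled, part 2 of Lemma 1 gives $x_I+2\delta\le5x_I+4\psi_s(x_I)\le9n\psi_s(x_I)$. Thus $A+B\le1+\log(9n/2)\le N$. Finally, $x_I,\delta<1$ gives $A\le\log(3/\delta)$. ∎

*Proof of Lemma 3:* Index the run by $k=0,1,\dots$, and note that $x_0>0$. For $k\ge1$ we have $\Delta_{k-1}\ge\Delta_k\ge p_kx_0$, so
$$\psi_s(x_{k-1})-\psi_s(x_k)\ge p_k\Delta_{k-1}\ge p_k^2x_0 .$$
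It follows that $\sum_{k\ge1}p_k^2\le\psi_s(x_0)/x_0\le1/n$. By Cauchy–Schwarz, $\sum_{k=1}^np_k\le1$. All $p_k$ are at most $1/2$, and $1-p\ge4^{-p}$ on $[0,1/2]$. Hence $\prod_{k=0}^{n-1}(1-p_k)\ge\frac12\cdot\frac14$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* If all histories on side $s$ are regular, then $R^*\le1+R_s^*$, since an upset from the other side leads to side $s$. Otherwise all histories on side $1-s$ are regular, and $R^*\le1+R_{1-s}^*$.

In this second case, follow the run from a history attaining $R^*_{1-s}$ up to the horizon. Generate its end by independent coins, one for each history, with the corresponding upset probabilities. Call a history of the run *bad* if it is unsettled and has $m<\delta$.

The bad histories form a ladder, and (5) gives $\sum\Delta_i/\delta\le2N$ along it. By (3), their coins all fail with probability at least $(1+2N)^{-5}$. By Lemma 3, the coins of the settled histories all fail with probability at least $1/8$.

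With probability at least $q=(1+2N)^{-5}/8$, therefore, either there is no further upset or the next one produces confidence at least $\delta$. In the latter case the new history is regular and on side $s$. Thus
$$R^*-1\le R^*_{1-s}\le1+qR_s^*+(1-q)R^*,$$
which gives $R^*-R_s^*\le2/q\le K-1$. ∎

*Proof of Lemma 5:* We first show that, for $d\in\mathbb R$ and $D>0$,
$$\frac{\rho+\theta d}{1+e^{-d}}\,(1-e^{-D})-\theta D\le\omega_0+\omega_1e^d.\tag{10}$$
Write the fraction as $\sigma Q$. If $\sigma Q\le\theta$, the left side is nonpositive and (10) holds. So assume $Q>Q_0:=\theta/\sigma=e^{-\gamma d_0}$.

Where $Q>0$, the function $\log Q$ is concave in $d$. It vanishes at $d_0$, with derivative $\theta+1-\sigma=1-\gamma$. Consequently
$$\omega_1e^d=\gamma(1-\gamma)e^{d-d_0}\ge\gamma(1-\gamma)Q^{1/(1-\gamma)}.$$
After maximizing the left side of (10) over $D$, it suffices to show that
$$f(Q)=\omega_0+\gamma(1-\gamma)Q^{1/(1-\gamma)}-\sigma Q+\theta+\theta\log(Q/Q_0)$$
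is nonnegative for $Q\ge Q_0$.

We have $f(Q_0)>0$ and $f(1)=\gamma\rho-\gamma+\theta\gamma d_0=0$. The function $Qf'(Q)=\gamma Q^{1/(1-\gamma)}-\sigma Q+\theta$ is strictly convex and vanishes at $1$. It is negative somewhere in $(Q_0,1)$, because $f(Q_0)>f(1)$. It is therefore positive on $(1,\infty)$, and on $(Q_0,1)$ it can change sign only from positive to negative. Hence $f\ge\min\{f(Q_0),f(1)\}=0$, which proves (10).

Now define
$$F(c,D)=\min_{d\in\mathbb R}\big[(\omega_0+\omega_1e^d+\theta c)\lambda(d,D)-\theta d\big].$$
Inequality (10) says that $F(D,D)\ge\rho$. The bracket is strictly convex and coercive in $d$, and its minimizer $d^*$ solves
$$\omega_1e^d-(\omega_0+\theta c)e^{-d}=\theta(1-e^{-D}).$$
So $d^*$ is smooth and increasing in both $c$ and $D$. Therefore $\partial_cF=\theta\lambda(d^*,D)$ is positive and decreasing in both variables.

Set $\Phi(0)=0$ and $\Phi'(u)=\partial_cF(u\vee\varepsilon,u\vee\varepsilon)$. This function is concave and increasing. For $c,D\ge\varepsilon$, monotonicity in the second variable gives
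$$F(c,D)-F(D,D)=\int_D^c\partial_cF(u,D)\,du\ge\Phi(c)-\Phi(D),$$
whether $c\ge D$ or $c<D$. Applying this with $c+\varepsilon$ in place of $c$ proves (8). ∎

## Appendix C: Proof of Theorem 2

Let $0<\varepsilon<1/2$. Below, $C$ depends only on $\alpha$, and $C_\varepsilon$ only on $\alpha$ and $\varepsilon$. All histories have length at most $n$, so there are finitely many. Define
$$G(h)=1+R^*-R(h)\ge1,\qquad M=(1+R^*)/8,$$
$$y_0=\log K+1/\varepsilon+5\log(2+3/\varepsilon),\qquad y_1=\log M-1 .$$
If $y_1\le y_0$, then $1+R^*\le C_\varepsilon K\le C_\varepsilon n^\varepsilon$ and we are done, since $\gamma-\alpha\gamma'\ge0$. Otherwise put $J=[y_0,y_1]$. Then
$$1+R^*\le C_\varepsilon n^\varepsilon e^{|J|},\tag{11}$$
and it remains to bound $|J|$.

**Step 1: a ladder on each side.** Histories of length $n$ have $G=8M$. By Lemma 3, a regular settled history has $R(h)\le\frac78(1+R^*)$, and hence $G\ge M$.

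Fix a side $s$, and let $h_0$ minimize $G$ over its regular histories. Since $R^*>K$, Lemma 4 shows that $h_0$ exists and that $G(h_0)\le K$. Write $G_i=G(h_i)$. As long as $G_i<M$, let $h_{i+1}$ minimize $G$ over the histories on side $s$ with confidence at least $x_i+\Delta_i$.

This set contains the conforming extension $h_i^{\rm c}$ of $h_i$, and all its members are regular. The sets shrink strictly, so $G_i$ is nondecreasing and eventually reaches a first value $G_{I+1}\ge M$. Then $h_0,\dots,h_I$ is a ladder. Denote its quantities in (5) by $A_s$ and $B_s$.

Let $h_i^{\rm u}$ be the extension of $h_i$ by an upset, and put $g_i=G(h_i^{\rm u})-1\ge0$. Conditioning on the next decision gives $G_i=(1-p_i)G(h_i^{\rm c})+p_ig_i$. Since $G(h_i^{\rm c})\ge G_{i+1}$,
$$0\le G_{i+1}-G_i\le\frac{\Delta_i}{b_i}(G_i-g_i).\tag{12}$$
In particular $g_i\le G_i$, and (3) yields $G_{i+1}\le K(2+x_i/\delta)^5$.

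**Step 2: indexing both ladders by $\log G$.** For $y\in[y_0-1/\varepsilon,\log M)$, let $i$ be the index on side $s$ with $G_i\le e^y<G_{i+1}$. The last bound of Step 1 implies $x_i\ge3\delta/\varepsilon$. Define
$$\ell_s(y)=\log(x_i+2\delta),\qquad d_s(y)=\log\frac{x_i+2\delta}{m_i+\delta}.$$
The function $\ell_s$ is nondecreasing, with total increase at most $A_s\le N$. By the choice of $h_{i+1}$, every history $h$ on side $s$, with confidence $x$, satisfies
$$G(h)\le e^y\quad\Longrightarrow\quad\log(x+\delta)\le\ell_s(y).\tag{13}$$

For $y\in J$, let $D_s(y)$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $y-\log g_i\in[0,\infty]$. Then
$$g_i\le e^{y-D_s(y)+\varepsilon},\qquad1-g_ie^{-y}\le(1+\varepsilon)(1-e^{-D_s(y)}).\tag{14}$$
Put $\lambda_s(y)=\lambda(d_s(y),D_s(y))$ and $J_i=J\cap[\log G_i,\log G_{i+1})$. If $J_i$ is nonempty, then $g_i<G_i$ by (12). Using (12), (14) and $b_i\ge3\delta/\varepsilon$,
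$$\int_{J_i}\frac{dy}{1-e^{-D_s(y)}}\le(1+\varepsilon)\int_{G_i}^{G_{i+1}}\frac{du}{u-g_i}\le(1+\varepsilon)\frac{\Delta_i}{b_i}\le\frac{(1+\varepsilon)^2\Delta_i}{b_i+3\delta}.$$
On $J_i$ we have $1+e^{-d_s}=(b_i+3\delta)/(x_i+2\delta)$. Therefore
$$\int_{J_i}\lambda_s\le\frac{(1+\varepsilon)^2\Delta_i}{x_i+2\delta},\qquad\int_{J_i}e^{d_s}\lambda_s\le\frac{(1+\varepsilon)^2\Delta_i}{m_i+\delta}.$$

Summing over $i$ and using (4) gives
$$\int_J\lambda_s\le(1+\varepsilon)^2A_s,\qquad\int_Je^{d_s}\lambda_s\le(1+\varepsilon)^2B_s.\tag{15}$$
Since $\lambda_s\ge1$, both $|J|$ and $\int_Jd_s$ are at most $3N$. Summing instead over a range of indices gives, for $y'\le y''$ in the domain of $\ell_s$,
$$\int_{J\cap[y',y'']}\lambda_s\le(1+\varepsilon)^2\big(\ell_s(y'')-\ell_s(y')+\varepsilon\big).\tag{16}$$

**Step 3: linking the two sides.** Let $y\in J$. Since $e^{y-D_s(y)}\ge1/\varepsilon$, (14) implies
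$$G(h_i^{\rm u})=g_i+1\le e^{y+2\varepsilon-D_s(y)}.$$
The history $h_i^{\rm u}$ lies on side $1-s$ and has confidence $m_i$. Applying (13) and then (16) on that side,
$$\begin{aligned}d_s(y)&\ge\ell_s(y)-\ell_{1-s}(y+2\varepsilon-D_s(y))\\&\ge\ell_s(y)-\ell_{1-s}(y+2\varepsilon)-\varepsilon+\frac1{(1+\varepsilon)^2}\int_{J\cap[y+2\varepsilon-D_s(y),\,y+2\varepsilon]}\lambda_{1-s}.\end{aligned}$$

Integrate over $y\in J$ and sum over $s$. The difference between the two sides cancels, and the $\ell$ terms contribute
$$-\sum_s\int_J\big(\ell_s(y+2\varepsilon)-\ell_s(y)\big)dy\ge-4\varepsilon N.$$
For $v\in\mathbb R$, let $c_{1-s}(v)$ be the Lebesgue measure of
$$Y_s(v)=\{y\in J:\ 0<y+2\varepsilon-v<D_s(y)\}.$$
Fubini's theorem and the bounds $|J|\le3N$ and $\int_Jd_s\le3N$ now give
$$\sum_s\int_J(c_s\lambda_s-d_s)\le C\varepsilon N.\tag{17}$$

**Step 4: rearrangement.** Take $\Phi$ from Lemma 5. Since $\Phi'$ is nonincreasing, its integral over a subset of $(0,\infty)$ of measure $c$ is at most $\Phi(c)$. This is the bathtub principle [11]. Hence
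$$\Phi(c_{1-s}(v))\ge\int_{Y_s(v)}\Phi'(y+2\varepsilon-v)\,dy .$$
Integrating over $v\in\mathbb R$ gives $\int_{\mathbb R}\Phi(c_{1-s})\ge\int_J\Phi(D_s)$. The function $c_{1-s}$ is at most $1/\varepsilon$, and it vanishes at distance greater than $1/\varepsilon$ from $J$. Thus
$$\sum_s\int_J\big(\Phi(c_s)-\Phi(D_s)\big)\ge-C_\varepsilon.\tag{18}$$

**Step 5: conclusion.** Apply (8) to $d_s(y)$, $D_s(y)$ and $c_s(y)$, integrate over $J$, and sum over $s$. By (15), (17) and (18),
$$2\rho|J|\le\sum_s(\omega_0A_s+\omega_1B_s)+C\varepsilon N+C_\varepsilon .$$
Since $\omega_0\ge\omega_1$, (5) bounds each summand by $(\omega_0-\omega_1)\log(3/\delta)+\omega_1N$. By (7),
$$|J|\le(\gamma-\alpha\gamma')\log(1/\delta)+(\gamma'+C\varepsilon)\log n+C_\varepsilon .$$
Substituting in (11) and rescaling $\varepsilon$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

All constants here depend only on $\alpha$, $t$ and $U$. By taking $c$ small, we may assume that $\delta$ is small and $n\ge2$.

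If the confidence satisfies $x<\sigma\delta$, then $p=(1-x\delta)/2\ge1/4$, and the next confidence is at most $2\delta$. If $\sigma\delta\le x<\sigma\bar z$, put $P=\mu(E)=\frac12(\sigma\delta/x)^\alpha$. Then $\int_EZ_s\,d\mu=Px/\sigma$, and (1) and (2) give
$$p=P\Big(1-\frac{x^2}{\sigma}\Big),\qquad\frac mx=\frac1{(\alpha-1)(1-x^2/\sigma)},\qquad\Delta\le2\delta^\alpha x^{1-\alpha}.$$

Let $\chi(u,r)=u(1+r)+r^u-1$. At $r=1/(\alpha-1)$, this function is strictly convex in $u$ and vanishes at $u=0$ and $u=\gamma$. It is therefore negative at $u=t$. By continuity there are $\bar x\in(0,\sigma\bar z)$ and $\eta>0$ such that
$$\chi(t,m/x)\le-\eta,\qquad m\le x,\qquad p\ge P/2\qquad\text{for }\sigma\delta\le x\le\bar x .$$

In this range $\Delta\le\delta\le2x$, so
$$(x+\Delta)^\alpha-x^\alpha\le\alpha(3x)^{\alpha-1}\Delta\le C_1\delta^\alpha,\qquad C_1=\alpha3^\alpha .$$
Choose $c\le\bar x^\alpha/C_1$. Starting from $|V_1|=\delta$, induction shows that every history satisfies
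$$|V_k|^\alpha\le C_1k\delta^\alpha\le\bar x^\alpha\qquad(k\le n).\tag{19}$$

If $k<n$ and $x=|V_k|\ge\sigma\delta$, then concavity of $x^t$, together with (2) and (19), gives
$$\begin{aligned}\mathbb E\{|V_{k+1}|^t\mid\boldsymbol X^k\}-x^t&\le(1-p)\,t\,x^{t-1}\Delta+p(m^t-x^t)\\&=p\,x^t\chi(t,m/x)\\&\le-\tfrac\eta4(\sigma\delta)^\alpha x^{t-\alpha}\le-c_1\delta^tn^{t/\alpha-1}.\end{aligned}$$
If $x<\sigma\delta$, the left side is at most $(2\delta)^t$, while $p\ge1/4$. In both cases it is therefore at most
$$\delta^t\big(C_2\,p-c_1n^{t/\alpha-1}\big).$$

Take expectations and sum over $k=1,\dots,n-1$. The left side telescopes to at least $-\delta^t$, and the expected values of $p$ add up to $R_n$. Hence $1+C_2R_n\ge c_1n^{t/\alpha}/2$, and the theorem follows after decreasing $c$. ∎
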